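\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\N}{\mathcal{G}}
\DeclareMathOperator{\Past}{Past}
\DeclareMathOperator{\Src}{Src}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Convergence in Asymptotic Subspace Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $k$-rooted oblivious message adversary, the outputs of the processes can be driven onto a common affine subspace of dimension $k-1$, but they may keep moving inside it.
We ask which dimension deterministic algorithms can reach if every output must also converge to a point.

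We show that, for every $k\geq 2$, dimension $k-1$ is then no longer attainable in general.
For adversaries whose roots are confined to $k$ fixed leader groups, the optimal worst-case dimension is exactly $\binom{k+1}{2}-1$, provided the number of processes and the ambient dimension are at least $k^4 4^k$.
In every $k$-rooted adversary, a full-information algorithm with process identifiers reaches dimension at most $k^3-1$, whatever the number of processes and the ambient dimension.
\end{abstract}

\section{Introduction}

Many coordination tasks ask the processes of a distributed system to reconcile vectors that they hold locally, such as positions or estimates.
We study such tasks in dynamic networks.
Processes communicate in rounds, and an oblivious message adversary picks the communication graph of each round from a fixed set.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} proved that outputs can be made to converge to a common point in the convex hull of the inputs exactly if every graph of the adversary is rooted.
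F\"ugger and Nowak~\cite{FN26} recently extended this to graphs with several roots.
Their problem of \emph{asymptotic subspace consensus} replaces the common point by a common affine subspace of $\IR^d$.
They showed that dimension $s<d$ is attainable if and only if the adversary is $(s+1)$-rooted, and that averaging algorithms attain it.

This specification controls only the distance from the outputs to the subspace.
For $s=0$, it forces every output to have a limit.
For $s\geq 1$ it does not, and F\"ugger and Nowak exhibit an execution of an averaging algorithm that oscillates along a line.
One may suspect that averaging is to blame.
A process that hears two isolated processes in turn is dragged back and forth between them, although it could just as well stay with one of the two.
This leads to the question of the present work:
\emph{can a better algorithm bring every output to rest, and if so, in a subspace of which dimension?}

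The closest earlier work concerns \emph{stabilizing consensus}, introduced by Angluin, Fischer, and Jiang~\cite{AFJ06}, in which all outputs must eventually equal the same input.
Charron-Bost and Moran~\cite{CM21} solved it in networks that are rooted with bounded delay.
Felber and Rincon Galeana~\cite{FR24} showed that unbounded delays can make it unsolvable, and Schmid, Felber, and Rincon Galeana~\cite{SFR24} gave a topological characterization.
These results are about a single limit.
Terminating tasks with several roots were studied by Biely, Robinson, Schmid, Schwarz, and Winkler~\cite{BRSSW15}, who solve set agreement under additional stability assumptions, and by Herlihy, Rajsbaum, Raynal, and Stainer~\cite{HRRS17}, whose processes decide close to a low-dimensional simplex, but not necessarily on it.
In containment control~\cite{CRE12}, followers have to approach the convex hull of several leaders.
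We are not aware of earlier bounds for our question with $k\geq2$ roots, beyond the lower bound $k-1$ inherited from~\cite{FN26}.

\paragraph*{Results and outline}

Section~\ref{sec:model} describes the model.
All algorithms are deterministic.
In Section~\ref{sec:problem} we define \emph{convergent subspace consensus} and prove two lower bounds for every $k\geq2$.
Both hold in $k$-broadcastable adversaries with \emph{$k$ leader groups}, i.e., with $k$ fixed disjoint sets of processes that never hear from outside.
\begin{itemize}
\item Dimension $k-1$ can be unattainable as soon as $d\geq k$ and there are $n\geq 2k+1$ processes (Theorem~\ref{thm:small}).
For example, in a certain $2$-rooted adversary with five processes in the plane, every algorithm for subspace consensus on a line has an execution in which some output oscillates forever.
\item Every dimension below $\binom{k+1}{2}-1$ can be unattainable if $n,d\geq k^4 4^k$ (Theorem~\ref{thm:lower}).
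\end{itemize}
The reason is that a converging process must commit to a value while it still hears several groups.
The adversary then cuts it off from all groups but one, and changes the limits of the others.
With $m$ groups, this leaves $m$ independent limits among the followers of a single group.
Repeating this with the remaining groups yields $k+(k-1)+\dots+1$ limits, which a fixed-point argument keeps independent.

Section~\ref{sec:algos} presents a class of algorithms, and Section~\ref{sec:analysis} proves two upper bounds for them.
These algorithms use identifiers, the values of $n$ and $k$, and full-information messages.
Each of their outputs is eventually constant and equal to an initial vector.
\begin{itemize}
\item In every adversary with $k$ leader groups, at most $\binom{k+1}{2}$ vectors remain (Theorem~\ref{thm:groups}).
This matches the lower bound exactly.
\item In every $k$-rooted adversary, at most $k^3$ vectors remain (Theorem~\ref{thm:general}).
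\end{itemize}
The main step toward the last bound is that a process can maintain a list of $k$ candidates that eventually always includes all of its permanent sources of information, however rarely it hears from them.
Section~\ref{sec:conclusion} discusses the remaining gap for arbitrary $k$-rooted adversaries.

\section{Computational Model}\label{sec:model}

We use the model of~\cite{FN26}.
The processes are $[n]=\{1,\dots,n\}$, and process~$i$ has an initial vector $x_i(0)\in\IR^d$.
In round $t\in\IN=\{1,2,\dots\}$, process~$j$ \emph{hears} process~$i$ if $(i,j)$ is an edge of the communication graph~$G_t$.
Every process hears itself.
After the round, process~$i$ outputs $x_i(t)\in\IR^d$.

A \emph{node} is a pair $(i,t)$ of a process and a time $t\geq0$.
Draw an arrow from $(i,t-1)$ to $(j,t)$ if $j$ hears~$i$ in round~$t$.
The set $\Past(v)$ consists of all nodes with a path to node~$v$, including~$v$.
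The \emph{view} of~$v$ consists of $\Past(v)$, its arrows, and the initial vectors of the processes~$i$ with $(i,0)\in\Past(v)$.
We say that $v$ \emph{knows} these processes.
Since message sizes are not restricted, an algorithm is a map from views to outputs.

\paragraph*{Message adversaries}

An \emph{oblivious message adversary} is a non-empty set~$\N$ of communication graphs, and its executions are those with $G_t\in\N$ for all~$t$.
A graph is \emph{$k$-rooted} if there is a set of at most $k$ processes from which all processes are reachable, and \emph{$k$-broadcastable} if they are all reachable from such a set in one step.
An adversary has one of these properties if each of its graphs does.

A set of processes is \emph{closed} in a graph if no edge enters it from outside.
A \emph{root component} is a closed strongly connected component.
Every process is reachable from a root component, and if the process lies in a closed set, then so does that component.
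A graph is thus $k$-rooted if and only if it has at most $k$ root components.

\begin{definition}
An adversary has \emph{$k$ leader groups} if it is $k$-rooted and there are disjoint non-empty sets $A_1,\dots,A_k\subseteq[n]$ that are closed in each of its graphs.
\end{definition}

Each group then contains exactly one root component in every round.
This component may move within the group from round to round.

\paragraph*{Sources}

Fix an execution of a $k$-rooted adversary.
As in~\cite{CM21}, let $G_\infty$ be the graph of the edges that occur infinitely often.
Choose $t_0$ such that no other edges occur after round~$t_0$.
The root components of~$G_\infty$ are the \emph{sources} of the execution.
Write $\Src(p)$ for the non-empty set of sources from which process~$p$ is reachable in~$G_\infty$.
The following facts are immediate.
\begin{description}
\item[(S1)] For $t>t_0$, every source is closed in~$G_t$ and hence contains a root component of~$G_t$.
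In particular, there are at most $k$ sources.
\item[(S2)] If $j$ hears $i$ in a round $t>t_0$, then $\Src(i)\subseteq\Src(j)$.
\item[(S3)] If $q\in S\in\Src(p)$ and $\tau\geq0$, then $(q,\tau)\in\Past(p,t)$ for all large~$t$.
\end{description}

\section{Convergent Subspace Consensus}\label{sec:problem}

An algorithm solves \emph{convergent $d$-to-$s$-dimensional subspace consensus} in~$\N$ if every execution satisfies:
\begin{description}
\item[(Convergence)] Every sequence $(x_i(t))_{t\geq0}$ has a limit $y_i\in\IR^d$.
\item[(Subspace Agreement)] The limits lie in a common affine subspace of dimension at most~$s$.
\item[(Validity)] The limits lie in the convex hull of the initial vectors.
\end{description}
This is the problem of~\cite{FN26} with (Convergence) added.
We will use Validity in the following local form.

\begin{lemma}\label{lem:local}
In every solution, $y_p$ lies in the convex hull of the initial vectors of the processes that $p$ eventually knows.
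\end{lemma}
\begin{proof}
Replace all other initial vectors by $x_p(0)$.
This changes no view of~$p$.
Now apply Validity.
\end{proof}

\subsection{Executions indexed by a simplex}

Let $g\geq2$ and $n>kg$.
We name $kg$ of the processes $(j,i)$ with $j\in[k]$ and $i\in[g]$, call them \emph{leaders}, and set $A_j=\{j\}\times[g]$.
The other processes are \emph{followers}.
Let $\N(k,g,n)$ consist of all $k$-broadcastable graphs in which every $A_j$ is closed.
This adversary has $k$ leader groups.

As in the topological impossibility proofs for set agreement~\cite{BG93,HS99,SZ00}, we index executions of a group by the points of a simplex.
An explicit formula will take the place of the usual subdivisions.
Fix distinct numbers $\theta_1,\dots,\theta_g\in(0,1)$.
For a non-zero vector $u\in\IR_{\geq0}^g$ and $i\in[g]$, set
\[
I_i(u)=\{i\}\cup\{h\in[g]\mid u_h>\theta_i\lVert u\rVert_\infty\},
\qquad
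\Phi(u)_i=u_i\cdot\min_{h\in[g]}\bigl\lvert u_h-\theta_i\lVert u\rVert_\infty\bigr\rvert .
\]
The map $\Phi$ is continuous, and $\Phi(u)\neq0$.
Indeed, if $u$ has $m$ positive entries, then the $m$ thresholds $\theta_i\lVert u\rVert_\infty$ with $u_i>0$ are distinct and lie strictly between $0$ and $\lVert u\rVert_\infty$.
At most $m-1$ entries lie in this range, so one of these thresholds differs from all entries.

Let $\Delta$ be the simplex of probability vectors in~$\IR^g$.
For $w\in\Delta$, let $w(0)=w$ and $w(t)=\Phi(w(t-1))$, and let $Z_t(w)$ be the support of~$w(t)$.
By definition,
\begin{equation}\label{eq:active}
I_i(w(t-1))\subseteq Z_{t-1}(w)\qquad\text{for all } i\in Z_t(w).
\end{equation}
A group \emph{runs~$w$} if, in every round~$t$, its member~$i$ hears exactly its members in $I_i(w(t-1))$.
A follower \emph{listens to $A_j$ via~$w$} in round~$t$ if it hears exactly itself and $\{j\}\times Z_{t-1}(w)$.

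In a \emph{standard execution}, each group $A_j$ runs some $w^j\in\Delta$.
Each follower has a \emph{schedule} $\rho\in[k]^\IN$ and listens in round~$t$ to $A_{\rho(t)}$ via~$w^{\rho(t)}$.
A member of~$A_j$ with a largest entry in $w^j(t-1)$ is heard by its whole group and by the followers that listen to it.
Hence all graphs belong to $\N(k,g,n)$.

The next lemma lets us perturb a group without the followers noticing and without losing $k$-broadcastability.

\begin{lemma}[Perturbation]\label{lem:perturb}
For all $w\in\Delta$ and $T\geq0$ there is an $\varepsilon>0$ with the following property.
Let a group run $w'\in\Delta$ with $\lVert w'-w\rVert<\varepsilon$, and let a follower listen to it via~$w$ in a round $t\leq T$.
Then the follower receives the same views from the group as if it ran~$w$, and it hears every member with a largest entry in $w'(t-1)$.
\end{lemma}
\begin{proof}
Each $w'(t)$ depends continuously on~$w'$.
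For small~$\varepsilon$ and all $t\in[T]$, the largest entries of $w'(t-1)$ thus have their indices in $Z_{t-1}(w)$.
This is the second claim.
If $i\in Z_t(w)$, then no entry of $w(t-1)$ equals the threshold of~$i$.
Hence $I_i(w'(t-1))=I_i(w(t-1))$ for small~$\varepsilon$.
By~\eqref{eq:active} and induction on $t\leq T$, the members in $Z_t(w)$ have the same views at time~$t$ under $w$ and~$w'$.
\end{proof}

Fix a solution in $\N(k,g,n)$, the initial vectors, and the points $w^1,\dots,w^k$.
The limit of a follower~$p$ in a standard execution then depends only on its schedule, and we denote it by $y_p(\rho)$.
Convergence forces the follower to commit after finitely many rounds.
This is a form of Baire's theorem on pointwise limits of continuous functions.
Related arguments appear in \cite[Theorem~13]{CM21} and in the patience lemma of~\cite{FR24}.

\begin{lemma}[Commitment]\label{lem:commit}
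For every follower~$p$, non-empty $J\subseteq[k]$, and $\delta>0$, there is a finite word $\pi$ over~$J$ such that $\lVert y_p(\rho)-y_p(\rho')\rVert\leq\delta$ for all $\rho,\rho'\in J^\IN$ that start with~$\pi$.
\end{lemma}
\begin{proof}
Otherwise, every word~$\pi$ has two infinite extensions whose limits are more than $\delta$ apart.
One of these limits is more than $\delta/2$ away from the output of~$p$ at the end of~$\pi$.
So $\pi$ has a finite extension that moves the output by more than $\delta/2$.
Iterating this gives a schedule for which the outputs of~$p$ do not converge.
\end{proof}

\subsection{Impossibility of dimension $k-1$}

Groups of two processes already separate the convergent problem from the original one.
Each of them is a lossy link in the sense of Santoro and Widmayer~\cite{SW89}.

\begin{theorem}\label{thm:small}
Let $d\geq k\geq2$ and $n\geq2k+1$.
Convergent $d$-to-$(k-1)$-dimensional subspace consensus is unsolvable in $\N(k,2,n)$.
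\end{theorem}
\begin{proof}
Assume there is a solution.
Give the members of~$A_1$ the initial vectors $0$ and~$e_1$, and those of~$A_2$ the vectors $e_2$ and $e_1+e_2$.
For $j\geq3$, both members of~$A_j$ start with~$e_j$.
The followers start with~$0$.

Consider a follower~$p$ that listens only to $A_1$ and~$A_2$.
By Lemma~\ref{lem:local}, the limits of $p$, $A_1$, and $A_2$ lie in the plane spanned by $e_1$ and~$e_2$.
They are collinear, since otherwise they would affinely span a $k$-dimensional space together with the limits $e_3,\dots,e_k$.
The limits of~$A_1$ have second coordinate~$0$ and those of~$A_2$ have second coordinate~$1$.
For $j\in\{1,2\}$, the two members of~$A_j$ therefore have the same limit.
Denote it by $f_j(w)$ when $A_j$ runs~$w$.

At the $i$th vertex of~$\Delta$, member~$i$ hears only itself and converges to its initial vector.
So $f_j$ is not constant.
As $\Delta$ is connected, there is a point~$w^j$ in no neighborhood of which $f_j$ is constant.
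Let $A_1$ and $A_2$ run $w^1$ and~$w^2$, and let the other groups run arbitrary points.
Take $\pi$ from Lemma~\ref{lem:commit} with $J=\{1,2\}$ and $\delta=1/2$, and set $\rho_j=\pi jjj\cdots$.

Give $p$ the schedule~$\rho_1$, and let all other followers always listen to~$A_1$.
Now let $A_2$ instead run a point~$w'$ close to~$w^2$ with $f_2(w')\neq f_2(w^2)$, while $p$ still listens to it via~$w^2$.
Process~$p$ does so only during the first $\lvert\pi\rvert$ rounds.
By Lemma~\ref{lem:perturb}, the graphs remain in the adversary and the views of~$p$ do not change.
Hence $y_p(\rho_1)$ lies on the line through $f_1(w^1)$ and $f_2(w^2)$, and on the line through $f_1(w^1)$ and $f_2(w')$.
These lines are distinct, so $y_p(\rho_1)=f_1(w^1)$.
Symmetrically, $y_p(\rho_2)=f_2(w^2)$.
The two points are at distance at least~$1$, contrary to the choice of~$\pi$.
\end{proof}

\subsection{Quadratic lower bound}

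With larger groups and more followers, the loss in dimension becomes quadratic.

\begin{theorem}\label{thm:lower}
Let $k\geq2$, $g=k^34^{k-1}$, and $n,d\geq k^44^k$.
If convergent $d$-to-$s$-dimensional subspace consensus is solvable in $\N(k,g,n)$, then $s\geq\binom{k+1}{2}-1$.
\end{theorem}

The proof occupies the rest of this section.
Fix a solution, and pick distinct followers $p_{m,r}$ for $1\leq r\leq m\leq k$.
Give these followers and the leaders distinct standard basis vectors as initial vectors, which is possible because $kg+\binom{k+1}{2}\leq k^44^k$.
We identify each of these processes with its coordinate.
The remaining followers start with~$0$.

Suppose that all groups run the same point~$w$.
By Lemma~\ref{lem:local} and~\eqref{eq:active}, the limit of $p_{m,r}$ under a schedule in~$J^\IN$ is a probability vector supported on
\begin{equation}\label{eq:support}
\{p_{m,r}\}\cup(J\times\supp w).
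\end{equation}
We first obtain $m$ independent limits from $m$ groups, in such a way that only one of the groups is needed in the long run.

\begin{lemma}\label{lem:stage}
Let all groups run $w\in\Delta$, and let $J\subseteq[k]$ have size $m\geq1$.
There are an index $j(w,J)\in J$ and schedules $\rho_1,\dots,\rho_m\in J^\IN$, all eventually equal to $j(w,J)$, such that the limits $y_{p_{m,r}}(\rho_r)$, $r\in[m]$, are linearly independent.
\end{lemma}
\begin{proof}
We construct sets $J=J_m\supset\dots\supset J_1$ with $\lvert J_r\rvert=r$.
For $r=m,\dots,2$, apply Lemma~\ref{lem:commit} to $p_{m,r}$, $J_r$, and $\delta=1/(2d)$, and call the resulting word~$\pi_r$.
Every probability vector in~$\IR^d$ has an entry of at least $1/d$.
So there is a coordinate~$q_r$ that is positive in the limit of $p_{m,r}$ for \emph{all} schedules in $J_r^\IN$ that start with~$\pi_r$.
By~\eqref{eq:support}, either $q_r\in A_j$ for some $j\in J_r$, or $q_r=p_{m,r}$.
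In the first case, obtain $J_{r-1}$ by removing~$j$ from~$J_r$.
In the second case, remove any element.

Let $j(w,J)$ be the element of~$J_1$, and let $\pi_1$ be empty.
Define $\rho_r\in J_r^\IN$ as $\pi_r$ followed by $j(w,J)$ forever.
For $r\geq2$, coordinate~$q_r$ is positive in the $r$th limit, and by~\eqref{eq:support} it vanishes in the first $r-1$ limits.
As the first limit is non-zero, independence follows.
\end{proof}

To repeat this construction with the remaining groups, we need a nearby point of~$\Delta$ that produces new directions.
Both the directions and the meaning of ``nearby'' depend on the algorithm, with no continuity in~$w$.
The next lemma therefore assumes no regularity.
Its proof adapts the partition-of-unity argument for covering theorems of Knaster--Kuratowski--Mazurkiewicz type.

\begin{lemma}\label{lem:chain}
Let $g\geq kM^2$.
For every $w\in\Delta$, let a number $\varepsilon(w)>0$ and a set $L(w)\subseteq\supp w$ with $1\leq\lvert L(w)\rvert\leq M$ be given.
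Then there are $w^1,\dots,w^k\in\Delta$ such that the sets $L(w^l)$ are pairwise disjoint and $\lVert w^{l'}-w^l\rVert<\varepsilon(w^l)$ for all $l<l'$.
\end{lemma}
\begin{proof}
By decreasing $\varepsilon(w)$, we may assume that it is smaller than every positive entry of~$w$.
Cover $\Delta$ by finitely many open balls with centers $w\in F\subseteq\Delta$ and radii $\varepsilon(w)/2$.
Let $(\psi_w)_{w\in F}$ be a continuous partition of unity subordinate to this cover, and define $\varphi\colon\Delta\to\Delta$ by
\[
\varphi(z)=\sum_{w\in F}\frac{\psi_w(z)}{\lvert L(w)\rvert}\sum_{i\in L(w)}e_i .
\]
If $\psi_w(z)>0$, then $L(w)\subseteq\supp w\subseteq\supp z$.
So $\varphi$ maps every face of~$\Delta$ into itself, and its restriction to the boundary sphere is homotopic to the identity within that sphere.
It follows that $\varphi$ attains the barycenter, since otherwise radial projection would make the sphere contractible.

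Fix $z$ with $\varphi(z)=(1/g,\dots,1/g)$, and call $\psi_w(z)$ the weight of~$w$.
For every $i\in[g]$, the points~$w$ with $i\in L(w)$ have total weight at most $M/g$.
We now choose $k$ points of positive weight with disjoint sets $L(w)$, one after the other.
This is possible because the earlier choices use at most $(k-1)M$ indices, and hence exclude a total weight of at most $(k-1)M^2/g<1$.

Number the chosen points such that $\varepsilon(w^1)\geq\dots\geq\varepsilon(w^k)$.
All their balls contain~$z$.
For $l<l'$, this gives $\lVert w^{l'}-w^l\rVert<\varepsilon(w^{l'})/2+\varepsilon(w^l)/2\leq\varepsilon(w^l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every $w\in\Delta$ and non-empty $J\subseteq[k]$, fix an index and schedules as in Lemma~\ref{lem:stage}.
Let $W(w,J)$ be the linear span of the $\lvert J\rvert$ limits.
Let $T(w)$ be a round after which all of the finitely many schedules fixed for~$w$ are constant, and take $\varepsilon(w)$ from Lemma~\ref{lem:perturb} for $w$ and~$T(w)$.

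\medskip\noindent\emph{Choice of points.}
A \emph{pivot} of a linear subspace of~$\IR^d$ is a coordinate that is the last non-zero coordinate of one of its vectors.
By Gaussian elimination, the number of pivots equals the dimension.
By~\eqref{eq:support}, every pivot of $W(w,J)$ is either a follower $p_{\lvert J\rvert,r}$ or a leader $(j,i)$ with $i\in\supp w$.
Let $L(w)$ be the set of all~$i$ such that some leader $(j,i)$ is a pivot of some $W(w,J)$.
If there is no such~$i$, let $L(w)$ consist of an arbitrary element of $\supp w$.
Then $\lvert L(w)\rvert\leq M$ for $M=\sum_{J\subseteq[k]}\lvert J\rvert=k2^{k-1}$.
Since $g=kM^2$, Lemma~\ref{lem:chain} yields points $w^1,\dots,w^k$.

\medskip\noindent\emph{Construction of the execution.}
Set $J^1=[k]$.
For $l=1,\dots,k$, set $j_l=j(w^l,J^l)$ and $J^{l+1}=J^l\setminus\{j_l\}$.
Thus $J^l=\{j_l,\dots,j_k\}$.
Let group $A_{j_l}$ run~$w^l$.
The followers of \emph{stage~$l$} are the $p_{m,r}$ with $m=\lvert J^l\rvert$.
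They use the schedules fixed for $w^l$ and~$J^l$, and they always listen via~$w^l$.
All remaining followers always listen to $A_{j_1}$ via~$w^1$.

Consider a follower of stage~$l$.
Up to round $T(w^l)$, it listens to groups that run points $w^{l'}$ with $l'\geq l$, and these are at distance less than $\varepsilon(w^l)$ from~$w^l$.
After that round, it listens only to $A_{j_l}$, which runs $w^l$ itself.
By Lemma~\ref{lem:perturb}, the follower always hears the members with a largest current entry in the group it listens to.
So all graphs belong to $\N(k,g,n)$.
By the same lemma, the follower has the same views as if all groups ran~$w^l$.
The limits of stage~$l$ therefore span $W(w^l,J^l)$.

\medskip\noindent\emph{Dimension of the limits.}
The spaces $W(w^l,J^l)$ have pairwise disjoint sets of pivots, because the sets $L(w^l)$ are disjoint and different stages use different followers.
Their sum thus has at least $k+(k-1)+\dots+1=\binom{k+1}{2}$ pivots.
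So the execution has $\binom{k+1}{2}$ linearly independent limits.
They are in particular affinely independent, which shows $s\geq\binom{k+1}{2}-1$.
\end{proof}

\section{Nomination Algorithms}\label{sec:algos}

The lower bounds exploit processes that are left with outdated values.
Our algorithms accept such values but limit their number.
In every round, each root component nominates a few processes.
As in eventual leader election~\cite{CHT96}, the choice of a process may change finitely often.
It falls on a candidate that has been nominated for the longest time.

For a node $v=(p,t)$ and $0\leq\tau\leq t$, let $C_\tau(v)=\{i\mid(i,\tau)\in\Past(v)\}$.
Node~$v$ \emph{sees} a root component~$R$ of~$G_\tau$ if $\tau\leq t$ and $R\subseteq C_\tau(v)$.
Its view contains all edges of~$G_\tau$ that end in $C_\tau(v)$, so it can compute the root components that it sees.
Whatever is seen by a node in $\Past(v)$ is also seen by~$v$.

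Following the first phase of the MinMax algorithms~\cite{CM21}, we flood an extremum.
The \emph{label} $\lambda(v)$ is the largest process that $v$ knows.
The label of every process is eventually constant.
By~(S3), all members of a source~$S$ have the same final label, which we denote by $\lambda(S)$.

\begin{definition}
A \emph{nomination rule of size~$\ell$} computes, from the view of a node~$v$, a set $N(v)$ of at most $\ell$ processes known to~$v$.
A root component~$R$ of~$G_t$ \emph{nominates} the elements of $N(\min R,t)$.
The rule is \emph{faithful} in~$\N$ if, in every execution and for all large~$t$, every root component~$R$ of~$G_t$ nominates $\lambda(S)$ for all $S\in\Src(\min R)$.
\end{definition}

A process~$z$ \emph{covers} an interval of rounds \emph{for}~$v$ if $v$ knows~$z$ and, for all but at most $n$ rounds~$\tau$ of the interval, $v$ sees a root component of~$G_\tau$ that nominates~$z$.
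A process that covers an interval also covers its subintervals.

Algorithm~\ref{alg:nom} turns a rule of size~$\ell$ into outputs, using the constant $D=n(k\ell+2)$.
Its minima exist because empty intervals are always covered.
We call $a(v)$ the \emph{anchor} of~$v$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE send the current view, and form the view of $v=(p,t)$ from the received ones
\STATE $b(v)\gets$ the least integer $b\geq0$ such that some process covers $(b,t]$ for $v$
\STATE $a(v)\gets\max\{b(u)\mid u\in\Past(v)\}$, where $b(u)=0$ for nodes at time $0$
\STATE $(\sigma,z)\gets$ the lexicographically least pair with $\sigma\geq0$ such that $z$ covers $(\sigma,a(v)+D]$ for $v$
\STATE $x_p(t)\gets x_z(0)$
\end{algorithmic}
\caption{Nomination algorithm for process $p$ in round $t$}
\label{alg:nom}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first analyze Algorithm~\ref{alg:nom} for an arbitrary faithful rule.
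We then give a faithful rule of size~$1$ for adversaries with leader groups, and one of size~$k$ for all $k$-rooted adversaries.

\subsection{Stabilization}

Fix an execution of a $k$-rooted adversary and a faithful rule of size~$\ell$.

\begin{lemma}\label{lem:anchor}
The anchor of every process is eventually constant.
\end{lemma}
\begin{proof}
The anchor of a process never decreases, so it suffices to bound $b(v)$.
Choose $t_1\geq t_0$ such that the condition of faithfulness holds in all rounds after~$t_1$.
We claim that $b(v)\leq t_1$ for every node $v=(p,t)$.
This is clear if $t\leq t_1$, so let $t>t_1$.

Write $C_\tau=C_\tau(v)$.
The set $C_{\tau-1}$ consists of the processes heard by members of~$C_\tau$ in round~$\tau$.
Hence $C_0\supseteq\dots\supseteq C_t=\{p\}$.
In all but at most $n$ rounds~$\tau$ we thus have $C_\tau=C_{\tau-1}$, which means that $C_\tau$ is closed in~$G_\tau$.
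Let $\tau_1<\dots<\tau_e$ be the rounds of this kind in $(t_1,t]$.
If there are none, then the interval has at most $n$ rounds and is covered by~$p$.

Otherwise, set $q_{e+1}=p$.
For $h=e,\dots,1$, choose a root component $R_h$ of $G_{\tau_h}$ from which $q_{h+1}$ is reachable, and set $q_h=\min R_h$.
Inductively, $q_{h+1}$ lies in the closed set $C_{\tau_h}$, and so does~$R_h$.
Hence $v$ sees~$R_h$.
By~(S2), $\Src(q_1)\subseteq\dots\subseteq\Src(q_e)$.
For any $S\in\Src(q_1)$, all the components $R_h$ therefore nominate $\lambda(S)$.
So $\lambda(S)$ covers $(t_1,t]$ for~$v$.
\end{proof}

Let $a_p$ be the final anchor of process~$p$.
For a source~$S$, write $a_S=a_{\min S}$.
For $\tau\geq0$, let $\Lambda(\tau)$ be the set of processes that are nominated in at least $D-n$ rounds of $(\tau,\tau+D]$.
At most $k\ell$ processes are nominated per round, so
\[
\lvert\Lambda(\tau)\rvert\leq\frac{k\ell D}{D-n}=\frac{k\ell(k\ell+2)}{k\ell+1}<k\ell+1 .
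\]
As the left side is an integer,
\begin{equation}\label{eq:width}
\lvert\Lambda(\tau)\rvert\leq k\ell .
\end{equation}
The processes may end up with many different anchors.
The next lemma shows that only the anchors of the sources matter.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item For every source~$S$ there is a process~$c_S$, eventually known to $\min S$, such that $c_S\in\Lambda(\tau)$ for all $\tau\geq a_S$.
\item Every process~$p$ eventually always selects the same process~$z_p$ in line~4, and $z_p\in\Lambda(a_S)$ for all $S\in\Src(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a source and $q=\min S$.
For every $t\geq a_S$ we have $b(q,t)\leq a_S$, so some process covers $(a_S,t]$ for $(q,t)$.
There are finitely many processes, so one of them does this for infinitely many~$t$.
Call it~$c_S$.
It is nominated in all but at most $n$ rounds after~$a_S$, which proves the first claim.

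Eventually, process~$p$ has anchor~$a_p$, gets to know no further processes, and sees no further root components of the first $a_p+D$ rounds.
From then on, it selects a fixed pair $(\sigma_p,z_p)$.

Let $S\in\Src(p)$ and $q=\min S$.
By~(S3), $a_S\leq a_p$.
Choose $t\geq a_p+D$ such that $c_S$ covers $(a_S,t]$ for $(q,t)$.
Again by~(S3), $c_S$ covers $(a_S,a_p+D]$ for all sufficiently late nodes of~$p$.
Minimality gives $\sigma_p\leq a_S$.
The interval $(\sigma_p,a_p+D]$ covered by~$z_p$ thus contains $(a_S,a_S+D]$, and so $z_p\in\Lambda(a_S)$.
\end{proof}

\subsection{Adversaries with leader groups}

\begin{theorem}\label{thm:groups}
In every adversary with $k$ leader groups, Algorithm~\ref{alg:nom} with the rule $N(v)=\{\lambda(v)\}$ makes every output eventually constant, and the final outputs are among at most $\binom{k+1}{2}$ initial vectors.
In particular, it solves convergent $d$-to-$s$-dimensional subspace consensus for all~$d$ and $s=\binom{k+1}{2}-1$.
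\end{theorem}
\begin{proof}
Every group is closed in~$G_\infty$ and hence contains a source.
By~(S1), there are exactly $k$ sources, one in each group.
After round~$t_0$, each of them contains a root component, so there are no root components outside the sources.
A member~$i$ of a source~$S$ has $\Src(i)=\{S\}$ and final label $\lambda(S)$.
The rule is therefore faithful.

Number the sources such that $a_{S_1}\leq\dots\leq a_{S_k}$.
The processes $c_{S_1},\dots,c_{S_k}$ of Lemma~\ref{lem:stable} are distinct, because members of a group know only members of the same group.
The set $\Lambda(a_{S_j})$ contains the first $j$ of them.
By~\eqref{eq:width} with $\ell=1$, it has at most $k-j$ other elements.
All processes $z_p$ thus lie in a set of size
\[
\Bigl\lvert\bigcup_{j=1}^k\Lambda(a_{S_j})\Bigr\rvert\leq k+\sum_{j=1}^k(k-j)=\binom{k+1}{2}.\qedhere
\]
\end{proof}

\subsection{Arbitrary $k$-rooted adversaries}

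\begin{theorem}\label{thm:general}
In every $k$-rooted oblivious message adversary, Algorithm~\ref{alg:nom} with the rule defined below makes every output eventually constant, and the final outputs are among at most $k^3$ initial vectors.
In particular, it solves convergent $d$-to-$(k^3-1)$-dimensional subspace consensus for all~$d$.
\end{theorem}

If an execution has fewer than $k$ sources, then processes outside the sources can form root components infinitely often, and for arbitrarily long periods.
A faithful rule has to remember the sources through these periods, although it cannot tell a silent source from one that has ceased to exist.
We keep the memory small by charging each remembered label for one unseen root component.

Fix a node $v=(p,t)$.
For $\tau\in[t+1]$, let $r_\tau$ be the number of root components of~$G_\tau$ that $v$ sees, and let
\[
m_\tau=\max\{r_{\tau'}\mid\tau\leq\tau'\leq t+1\}.
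\]
Note that $r_{t+1}=m_{t+1}=0$.
For $1\leq\sigma\leq\tau\leq t+1$, let $Q(\sigma,\tau)$ be the set of labels~$z$ that have a \emph{witness}: a node $u\in\Past(v)$ at time~$\tau$ such that all nodes of $\Past(u)$ at times at least~$\sigma$ have label~$z$.
Thus $Q(\sigma,t+1)=\emptyset$.
The set $Q(\sigma,\tau)$ can only grow with~$\sigma$.
It can only shrink with~$\tau$, because if $(i,\tau')$ is a witness, then so is $(i,\tau)$ for $\sigma\leq\tau\leq\tau'$.

Call a pair $(\sigma,\tau)$ with $1\leq\sigma\leq\tau\leq t$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
r_{\tau'}+\lvert Q(\sigma,\tau)\setminus Q(\sigma,\tau')\rvert\leq m_\tau
\qquad\text{whenever }\tau\leq\tau'\leq t+1 .
\end{equation}
Define $N(v)$ as the union of the sets $Q(\sigma,\tau)$ over all plausible pairs.
This set is determined by the view of~$v$ and consists of processes known to~$v$.

\begin{lemma}\label{lem:size}
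Every node~$v$ satisfies $\lvert N(v)\rvert\leq k$.
\end{lemma}
\begin{proof}
Let $(\sigma,\tau)$ be plausible and $\tau\leq\tau'\leq t+1$.
Apply~\eqref{eq:plausible} to a round $\tau''\geq\tau'$ with $r_{\tau''}=m_{\tau'}$.
Since $Q(\sigma,\tau'')\subseteq Q(\sigma,\tau')$, we get
\begin{equation}\label{eq:loss}
\lvert Q(\sigma,\tau)\setminus Q(\sigma,\tau')\rvert\leq m_\tau-m_{\tau'} .
\end{equation}

Assume $N(v)\neq\emptyset$.
Choose a smallest family of plausible pairs $(\sigma_h,\tau_h)$, $h\in[e]$, whose sets $Q_h=Q(\sigma_h,\tau_h)$ have union $N(v)$, and order it such that $\tau_1\leq\dots\leq\tau_e$.
Then $\sigma_h<\sigma_{h+1}$ for $h<e$, since otherwise $Q_{h+1}\subseteq Q_h$ would be redundant.
With $\tau_{e+1}=t+1$ and $Q_{e+1}=\emptyset$, we thus have $Q(\sigma_h,\tau_{h+1})\subseteq Q_{h+1}$ for all $h\in[e]$.
By~\eqref{eq:loss},
\[
\lvert N(v)\rvert\leq\sum_{h=1}^e\lvert Q_h\setminus Q_{h+1}\rvert
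\leq\sum_{h=1}^e(m_{\tau_h}-m_{\tau_{h+1}})=m_{\tau_1}\leq k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:faithful}
For every process~$p$ and all large~$t$, the set $N(p,t)$ contains $P=\{\lambda(S)\mid S\in\Src(p)\}$.
\end{lemma}
\begin{proof}
We exhibit one pair $(\sigma,\tau)$ that, for all large~$t$, is plausible for $v=(p,t)$ and satisfies $Q(\sigma,\tau)=P$.

\medskip\noindent\emph{Choice of the pair.}
Let $r^*_{\tau'}$ be the number of root components of~$G_{\tau'}$ that $p$ eventually sees, and let $m=\limsup_{\tau'\to\infty}r^*_{\tau'}$.
Choose $\sigma>t_0$ such that all labels are final from time~$\sigma$ on and $r^*_{\tau'}\leq m$ for all $\tau'\geq\sigma$.
By~(S3), we can choose $\tau\geq\sigma$ such that $(q,\sigma)\in\Past(i,\tau)$ for all processes~$i$ and all $q\in S\in\Src(i)$.
Some round $\tau'\geq\tau$ has $r^*_{\tau'}=m$.
Let $t$ be so large that $v$ sees $m$ root components of this round and that $C_\tau(v)$ contains every source in $\Src(p)$.
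Then $m_\tau=m$.

\medskip\noindent\emph{The set of labels.}
By~(S1), the past of a member of a source stays within that source at times at least~$\sigma$.
Hence, for $S\in\Src(p)$ and $\tau\leq\tau'\leq t$,
\begin{equation}\label{eq:witness}
S\cap C_{\tau'}(v)\neq\emptyset\quad\Longrightarrow\quad\lambda(S)\in Q(\sigma,\tau').
\end{equation}
In particular, $P\subseteq Q(\sigma,\tau)$.
Conversely, let $(i,\tau)$ be a witness for $z\in Q(\sigma,\tau)$, and let $S\in\Src(i)$.
By the choice of~$\tau$, we have $z=\lambda(S)$, and (S2) gives $S\in\Src(p)$.
So $Q(\sigma,\tau)=P$.

\medskip\noindent\emph{Plausibility.}
Let $\tau\leq\tau'\leq t+1$.
For each label in $P\setminus Q(\sigma,\tau')$, pick a source $S\in\Src(p)$ with this label.
By~(S1), it contains a root component of~$G_{\tau'}$, and by~(S3), process~$p$ eventually sees this component.
Node~$v$ does not see it: this is clear if $\tau'=t+1$, and follows from~\eqref{eq:witness} otherwise.
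Different labels give disjoint sources and hence different components.
Therefore
\[
r_{\tau'}+\lvert P\setminus Q(\sigma,\tau')\rvert\leq r^*_{\tau'}\leq m=m_\tau ,
\]
which is~\eqref{eq:plausible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The rule has size~$k$ by Lemma~\ref{lem:size}.
It is faithful by Lemma~\ref{lem:faithful}, applied to each of the finitely many processes.
By Lemma~\ref{lem:stable}, every process~$p$ eventually always outputs the initial vector of a process $z_p\in\Lambda(a_S)$, where $S$ is a source.
There are at most $k$ sources, and $\lvert\Lambda(a_S)\rvert\leq k^2$ by~\eqref{eq:width}.
\end{proof}

Let $s^*(\N,d)$ be the least~$s$ for which convergent $d$-to-$s$-dimensional subspace consensus is solvable in~$\N$.
F\"ugger and Nowak~\cite{FN26} proved that, even without Convergence, dimension $s<d$ is unattainable in an adversary that is not $(s+1)$-rooted.
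Together with Theorems~\ref{thm:lower}, \ref{thm:groups}, and~\ref{thm:general}, this gives:

\begin{corollary}[Price of convergence]
\begin{enumerate}
\item If $k$ is the least integer for which $\N$ is $k$-rooted and $d\geq k$, then $k-1\leq s^*(\N,d)\leq k^3-1$.
\item If $k\geq2$ and $n,d\geq k^44^k$, then the maximum of $s^*(\N,d)$ over all $n$-process adversaries with $k$ leader groups is exactly $\binom{k+1}{2}-1$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The oscillation of averaging algorithms inside their limit subspace cannot in general be removed without giving up the optimal dimension.
With $k$ leader groups and sufficiently large $n$ and~$d$, convergence raises the worst-case dimension from $k-1$ to exactly $\binom{k+1}{2}-1$: two groups require a plane, and three groups require five dimensions.
In this setting, allowing arbitrary limits in the convex hull brings no gain over stabilizing on initial vectors.
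In particular, the solvability of stabilizing consensus with one root~\cite{CM21} does not extend to stabilizing on $k$ values with $k$ roots.

For arbitrary $k$-rooted adversaries, we showed that the price is polynomial in~$k$ and bounded independently of $n$ and~$d$, but we did not determine it exactly.
For large $n$ and~$d$, the worst case lies between $\binom{k+1}{2}-1$ and $k^3-1$.
It is also open whether the lower bound of Theorem~\ref{thm:lower} holds with $n$ and~$d$ polynomial in~$k$, and whether the upper bounds can be met by anonymous processes or with messages of bounded size.

\end{document}
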